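\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{On the Converse of the Householder--John Theorem and the Exact Convergence Thresholds of Generalized Jacobi, Gauss-Seidel and SOR Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for symmetric positive definite (SPD) systems are studied. For every splitting that multiplies the diagonals of the matrix by a fixed bounded real sequence, the exact condition number up to which the method converges in all dimensions is found. It is the number up to which the sufficient condition of Householder and John holds. For generalized Gauss-Seidel and SOR methods with half-bandwidth $m\ge1$ it equals $(L_m+1)/(L_m-1)$, where $L_m$ is the Lebesgue constant of Fourier series, and above it one matrix defeats every relaxation factor. Below it, for fixed bandwidth and condition number, the worst-case convergence rate is determined asymptotically in the dimension, with the exact constant. This includes the classical SOR method. For an arbitrary splitting of an SPD matrix, the Householder--John condition is shown to be necessary for convergence to survive weak block Gauss-Seidel coupling of arbitrarily many copies. The sparsity patterns that give convergence for all SPD matrices are also classified.
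\end{abstract}

\noindent\textbf{Key words.} Iterative method, Gauss-Seidel, SOR, positive definite matrix, Lebesgue constant.

\noindent\textbf{AMS subject classifications.} 65F10, 15A60, 42A05.

\section{Introduction}
Gauss-Seidel and SOR methods owe much of their popularity to the Ostrowski--Reich theorem, by which they converge for every symmetric positive definite (SPD) matrix when $0<\omega<2$. It is natural to try to improve them by treating more of the matrix implicitly, and to ask how much of this guarantee is then left.

Let $A$ be an SPD matrix of order $n$. A splitting method for $Ax=b$ has the form
\begin{equation}\label{iter}
x^{(k+1)}=x^{(k)}+M^{-1}(b-Ax^{(k)}).
\end{equation}
Write $A=T_m-E_m-F_m$, where $T_m$ contains the entries $a_{jl}$ with $|j-l|\le m$, and $-E_m$, $-F_m$ contain the entries below and above this band. The generalized Jacobi (GJ), generalized Gauss-Seidel (GGS) and generalized SOR (GSOR) methods correspond respectively to
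\[
M=T_m,\qquad M=T_m-E_m,\qquad M=\omega^{-1}T_m-E_m .
\]
The classical methods are the case $m=0$.

GJ and GGS are due to Salkuyeh \cite{Sal}, who proved convergence for strictly diagonally dominant matrices and $M$-matrices. In \cite{SC}, Saha and Chakrabarty introduced GSOR, treated $H$-matrices, and found GSOR faster than SOR on model problems. They also showed by examples that all three methods can diverge for SPD matrices. On the other side there is the Householder--John theorem (see \cite{OP}): the method converges if $M+M^T-A$ is positive definite. For nonsymmetric $M$ this condition is not necessary, so it does not tell us where convergence ends.

In this paper we prove three converses of the Householder--John theorem. The condition is necessary for a splitting that weights the diagonals of $A$ by a bounded real sequence to converge, in all dimensions, for all SPD matrices below a given condition number (Theorem~\ref{threshold}). It is necessary for a splitting given by a sparsity pattern to converge for all SPD matrices of a given order (Theorem~\ref{pattern}). And it is necessary for an arbitrary splitting to remain convergent when any number of copies are weakly coupled and swept in Gauss-Seidel order (Theorem~\ref{converse}).

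For the generalized methods the answer is expressed by the Lebesgue constants
\[
L_m=\frac1{2\pi}\int_{-\pi}^{\pi}|D_m(\theta)|\,d\theta,\qquad D_m(\theta)=\sum_{|k|\le m}e^{ik\theta}.
\]
These increase strictly from $L_0=1$, and $L_m=\frac4{\pi^2}\ln m+O(1)$ \cite{Sze,Zyg}. For $m\ge1$ and $0<\omega<2$, GSOR converges for all SPD matrices of condition number at most $\kappa$ if and only if
\[
\kappa\le\frac{L_m+1}{L_m-1}.
\]
For GJ the threshold is $1+1/L_m$. If $m$ is fixed and $\kappa>1$ is fixed strictly below the GSOR threshold, then the worst spectral radius of optimally relaxed GSOR in order $n$ is
\begin{equation}\label{introrate}
1-(1+o(1))\,\frac{\pi\sqrt{(\kappa+1)^2-(\kappa-1)^2L_m^2}}{(\kappa^2-1)\ln n},\qquad n\to\infty .
\end{equation}
Thus, in the worst case, each widening of the band both shrinks the range of convergence and slows the method.

The closest earlier results are the following. Bennett \cite{Ben} identified the norms of Toeplitz Schur multipliers, and Bhatia \cite{Bha} explains how $L_m$ governs band truncation. Our sufficient conditions come from combining these ideas with the Householder--John theorem; what is new is their necessity. For classical SOR, Oswald \cite{Osw} proved that the worst-case rate deteriorates logarithmically with $n$, using triangular truncation and Toeplitz examples; see also \cite{OZ,SY}. The norm of triangular truncation is asymptotically $\frac1\pi\ln n$ \cite{ACN}. Our upper bound for the spectral radius follows Oswald's approach. The matching lower bound supplies the exact constant in his theorem for each fixed condition number (Corollary~\ref{classical}).

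The rest of the paper is arranged as follows. Section~2 treats splittings defined by weights and by patterns, and in particular GJ and GGS. Section~3 treats coupled splittings and GSOR. Section~4 gives numerical values and an example.

\section{Generalized Jacobi and Gauss-Seidel methods}
In this section we place the generalized methods in a larger class and find the convergence threshold of each member.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\cond(A)$ for the spectral condition number, and $Q\succ0$ if $Q$ is positive definite. The method \eqref{iter} \emph{converges} if $M$ is nonsingular and $H=I-M^{-1}A$ has $\rho(H)<1$. Otherwise it \emph{fails}.

Let $A$ be Hermitian positive definite. The matrix $M$ is singular exactly when $0$ is an eigenvalue of $A^{-1}M$. Otherwise the eigenvalues $z$ of $A^{-1}M$ and $\lambda$ of $H$ are related by
\begin{equation}\label{zl}
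\lambda=1-\frac1z,\qquad 1-|\lambda|^2=\frac{2\re z-1}{|z|^2}.
\end{equation}
So the method converges if and only if $\re z>\frac12$ for every $z$. As $z=x^*Mx/x^*Ax$ for an eigenvector $x$, this gives the Householder--John theorem.

\begin{theorem}[see \cite{OP}]\label{HJ}
If $A\succ0$ and $M+M^*-A\succ0$, then \eqref{iter} converges.
\end{theorem}

\begin{definition}
For a sequence $s=(s_k)_{k\in\mathbb Z}$ and a square matrix $A$ of any order, put $M_s(A)=(s_{j-l}a_{jl})$. If $s$ is real and bounded, the \emph{$s$-method} is \eqref{iter} with $M=M_s(A)$.
\end{definition}

GJ, GGS and GSOR are $s$-methods. Multiplying $A$ by a positive number does not change $H$, so $\cond(A)\le\kappa$ may be replaced by $\sigma(A)\subset[1,\kappa]$.

Below, $f=\sum f_ke^{ik\theta}$ always denotes a real-valued trigonometric polynomial. Put
\[
\pair sf=\sum_k s_kf_k,\qquad \|s\|_*=\sup\{|\pair sf|:\ |f|\le1\}.
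\]
If $s$ is real and finitely supported, then $\|s\|_*\le\frac1{2\pi}\int_{-\pi}^\pi|\sum s_ke^{ik\theta}|\,d\theta$, with equality when $s$ is even. The following lemma is the standard argument for Toeplitz multipliers \cite{Ben,Bha}.

\begin{lemma}\label{transfer}
\begin{itemize}
\item[(i)] Let $A$ be Hermitian with $\sigma(A)\subset[a,b]$, and let $\|x\|=1$. There is an $f$ with $a\le f\le b$ and $f(0)=x^*Ax$ such that $x^*M_s(A)x=\pair sf$ for all $s$.
\item[(ii)] If $a\le f\le b$, the Toeplitz matrix $A_n=(f_{j-l})$ of order $n$ has spectrum in $[a,b]$, and it is real if $f$ is even. With $e=(1,\dots,1)^T$ we have $\frac1n e^TM_s(A_n)e\to\pair sf$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i) take $f(\theta)=y^*Ay$ with $y_l=x_le^{-il\theta}$. For (ii) use the identities $x^*A_nx=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)|\sum x_le^{il\theta}|^2d\theta$ and $e^TM_s(A_n)e=\sum_{|k|<n}(n-|k|)s_kf_k$.
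\end{proof}

Lemma~\ref{transfer} describes numerical ranges, which for nonnormal matrices may be much larger than spectra. The next theorem shows that over the whole class there is no gap. The quotients in it are those computed in local Fourier analysis \cite{Bra}.

\begin{theorem}\label{region}
Let $s$ be real and bounded, let $\kappa>1$, and put
\[
Z=\{\pair sf/f(0):\ 1<f<\kappa\}.
\]
Let $\Sigma$ be the set of all eigenvalues of $A^{-1}M_s(A)$, where $A$ runs over the Hermitian matrices of all orders with $\sigma(A)\subset[1,\kappa]$. Then:
\begin{itemize}
\item[(i)] $\Sigma$ and $Z$ have the same closure.
\item[(ii)] For each $z\in Z$, the number $\re z$ is a limit of real eigenvalues of matrices $A^{-1}M_s(A)$ with $A$ real symmetric and $\sigma(A)\subset[1,\kappa]$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{transfer}(i), all quotients $x^*M_s(A)x/x^*Ax$, and hence all points of $\Sigma$, lie in the closure of $Z$.

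Conversely, let $z=\pair sf/f(0)$, where $1<f<\kappa$ and $f$ has degree at most $d$. Put $c_k=s_k-z$, so that $\pair cf=0$ and $M_c(A)=M_s(A)-zA$. Let $A_n=(f_{j-l})$. The residual $r=M_c(A_n)e$ vanishes on $\mathcal I=\{d+1,\dots,n-d\}$, and its other $2d$ entries are bounded independently of $n$. We remove this residual by two small perturbations of $A_n$.

First we spread it out. Assume that
\begin{equation}\label{H1}
\sum_{k>0}|c_k|^2=\sum_{k<0}|c_k|^2=\infty .
\end{equation}
For $j\notin\mathcal I$ put $\varrho_j^2=\sum_{l\in\mathcal I}|c_{j-l}|^2$. By \eqref{H1}, $\min_j\varrho_j\to\infty$. Define a Hermitian matrix $X$ by
\[
X_{jl}=\overline{X_{lj}}=-r_j\,\overline{c_{j-l}}/\varrho_j^2\qquad(j\notin\mathcal I,\ l\in\mathcal I),
\]
with all other entries zero. Each row $j\notin\mathcal I$ has norm $|r_j|/\varrho_j$, so $\|X\|\to0$. The new residual $r'=M_c(A_n+X)e$ vanishes outside $\mathcal I$, and $r'_l=\sum_{j\notin\mathcal I}c_{l-j}X_{lj}$ for $l\in\mathcal I$. Since $c$ is bounded, $\|r'\|_\infty\to0$.

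Next we find a Hermitian $X'$ with $M_c(X')e=-r'$ and $\|X'\|\to0$, in each of two cases.

\emph{Case A: $f$ is even and $z\ne s_0$.} Then $z$, $A_n$, $X$ and $r'$ are real, and we take $X'=-c_0^{-1}\diag(r')$.

\emph{Case B: $z\neq s_0$, and $c_qc_{-q}/c_0^2$ is not real for some $q\ge1$.} Let $n$ be a multiple of $2q$, and split the indices into pairs $\{j,j+q\}$. A Hermitian block with diagonal entries $a,a'$ and lower entry $y$, placed on such a pair, contributes
\[
(c_0a+c_{-q}\bar y,\ \ c_qy+c_0a')
\]
to $M_c(X')e$. If this vanishes, then $c_qc_{-q}|y|^2=c_0^2aa'$, which forces $y=0$ and then $a=a'=0$. So this real-linear map from $\mathbb R^2\times\mathbb C$ to $\mathbb C^2$ is invertible. Solving on each pair gives $X'$ with $\|X'\|=O(\|r'\|_\infty)$.

In both cases $A=A_n+X+X'$ satisfies $M_s(A)e=zAe$. For large $n$ its spectrum lies in $[1,\kappa]$, because $\min f>1$ and $\max f<\kappa$. In Case A it is real.

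It remains to show that these cases suffice. The set $Z$ is convex, being the image of a convex set under a linear-fractional map with positive denominator. Replacing $f$ by its even part replaces $z$ by $\re z$. So $\re Z$ is an interval containing $s_0$, each point of which comes from an even $f$. If this interval is $\{s_0\}$, then (ii) holds with $A=I$. Otherwise note that each series in \eqref{H1} converges for at most one $z$. Hence \eqref{H1} and Case A apply to all but at most three points of the interval, and (ii) follows.

For (i), suppose first that $Z$ has interior points in $\mathbb C$. Then $s$ is not constant, so for some $q$ the rational function $(s_q-z)(s_{-q}-z)/(s_0-z)^2$ is not constant. The set where it is real is nowhere dense, and every nonreal $z$ satisfies \eqref{H1}. So Case B applies to a dense subset of $Z$.

If $Z$ has no interior point, it lies on a line. The numerical range of each $A^{-1/2}M_s(A)A^{-1/2}$ lies on that line, so this matrix is normal and its numerical range is the convex hull of its eigenvalues. By Lemma~\ref{transfer}(ii), $Z$ lies in the closed convex hull of $\Sigma$. Deforming $A$ linearly to $I$ joins each point of $\Sigma$ to $s_0$ within $\Sigma$. Thus $\Sigma$ is a connected subset of a line, and so it is convex. This proves (i).
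\end{proof}

We can now determine the threshold. If $s_0\le\frac12$, the $s$-method fails already for $A=I$.

\begin{theorem}\label{threshold}
Let $s$ be real and bounded with $s_0>\frac12$. Put
\[
h_k=s_k+s_{-k}-1,\qquad \nu=\frac{\|h\|_*}{h_0}\in[1,\infty],\qquad \kappa_*=\frac{\nu+1}{\nu-1},
\]
where $\kappa_*=\infty$ if $\nu=1$ and $\kappa_*=1$ if $\nu=\infty$.
\begin{itemize}
\item[(i)] If $A$ is Hermitian positive definite and $\cond(A)<\kappa_*$, then $M+M^*-A\succ0$ and the $s$-method converges.
\item[(ii)] For every $\kappa>\kappa_*$ there is a real SPD matrix with $\cond(A)\le\kappa$ for which $M$ is nonsingular and $\rho(H)>1$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $M+M^*-A=M_h(A)$ and $\pair hf=2\re\pair sf-f(0)$. Writing $f=\frac{\kappa+1}2+\frac{\kappa-1}2g$ with $|g|\le1$ gives, for $\kappa>1$,
\begin{equation}\label{inf}
\inf_{1\le f\le\kappa}\pair hf=\frac{h_0}2\big[(\kappa+1)-(\kappa-1)\nu\big].
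\end{equation}
This is positive if $\kappa<\kappa_*$, so Lemma~\ref{transfer}(i) and Theorem~\ref{HJ} give (i).

If $\kappa>\kappa_*$ it is negative, so some $z\in Z$ has $\re z<\frac12$. By Theorem~\ref{region}(ii) there is a real SPD matrix with $\cond(A)\le\kappa$ such that $A^{-1}M$ has an eigenvalue with real part less than $\frac12$. Adding a small positive multiple of $I$ to $A$ preserves both properties and makes $M$ nonsingular. Now apply \eqref{zl}.
\end{proof}

\begin{corollary}\label{lebesgue}
Let $m\ge1$ and $0<\omega<2$. Consider the SPD matrices of all orders with $\cond(A)\le\kappa$.
\begin{itemize}
\item[(i)] GJ converges for all of them if and only if $\kappa\le1+1/L_m$.
\item[(ii)] GSOR, and in particular GGS, converges for all of them if and only if $\kappa\le(L_m+1)/(L_m-1)$.
\end{itemize}
\end{corollary}
\begin{proof}
For GJ, $h_k=1$ if $|k|\le m$ and $h_k=-1$ otherwise. Thus $\pair hg=\frac1\pi\int_{-\pi}^\pi D_mg\,d\theta-g(0)$. This is integration against a measure of total variation $2L_m+1$, so $\nu=2L_m+1$. For GSOR, $h_k=2/\omega-1$ if $|k|\le m$ and $h_k=0$ otherwise, so $\nu=L_m$.

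Only the case $\kappa=\kappa_*$ remains. The infimum in \eqref{inf} is then zero. It is not attained, since that would require $g=-\operatorname{sgn}D_m$ almost everywhere, whereas $g$ is continuous and $D_m$ changes sign. Hence $M+M^T-A\succ0$ still holds.
\end{proof}

\begin{remark}
By Theorem~\ref{region}(i), for $1<\kappa<\kappa_*$ the supremum of $\rho(H)$ over Hermitian positive definite matrices of all orders with $\cond(A)\le\kappa$ is exactly $\sup_{z\in Z}|1-1/z|$.
\end{remark}

One may ask whether a shape other than a band would keep convergence for all SPD matrices. The next theorem answers this in each fixed order. Let $\circ$ denote the entrywise product and $J$ the matrix of ones, and let
\[
B_3=\begin{bmatrix}3&2&2\\2&2&1\\2&1&2\end{bmatrix},
\]
an SPD matrix with eigenvalues $1$ and $3\pm2\sqrt2$.

\begin{theorem}\label{pattern}
Let $S$ be a $(0,1)$-matrix of order $n\ge3$ with unit diagonal, and let $M=S\circ A$. The following statements are equivalent:
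\begin{itemize}
\item[(i)] The method converges for every SPD matrix $A$ of order $n$.
\item[(ii)] It converges for $A=P(B_3\oplus I)P^T$, for every permutation matrix $P$.
\item[(iii)] The indices can be partitioned into classes, each consisting of one or two groups, so that $M$ keeps both of $a_{jl},a_{lj}$ when $j,l$ lie in one group, neither when they lie in different groups of one class, and exactly one when they lie in different classes.
\item[(iv)] $M+M^T-A\succ0$ for every SPD matrix $A$ of order $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $W=S+S^T-J$, so that $M+M^T-A=W\circ A$. If (iii) holds, then up to a permutation $W$ is a direct sum of matrices $vv^T$, where each $v$ has entries $\pm1$. So $W$ is positive semidefinite with unit diagonal, and the Schur product theorem gives (iv). Theorem~\ref{HJ} shows that (iv) implies (i), and (i) contains (ii).

Assume (ii). Take three distinct indices, called $1,2,3$, with $w_{12}\ne0$ and $w_{13}\ne0$, and place $B_3$ on them. Let $M_3$ be the corresponding block of $M$. With $\epsilon=2S_{23}-1$ and $\epsilon'=2S_{32}-1$ we have $\epsilon+\epsilon'=2w_{23}$, and
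\[
\det(2M_3-B_3)=\det\begin{bmatrix}3&2w_{12}&2w_{13}\\2w_{12}&2&\epsilon\\2w_{13}&\epsilon'&2\end{bmatrix}
=-4-3\epsilon\epsilon'+8w_{12}w_{13}w_{23}.
\]
This is negative unless $w_{23}=w_{12}w_{13}$. Since $\det(M_3-zB_3)\to+\infty$ as $z\to-\infty$, a negative value would give an eigenvalue $z<\frac12$, contrary to (ii). Hence $w_{23}=w_{12}w_{13}$.

It follows that $w_{jl}\ne0$ is an equivalence relation, and that $w_{jl}=w_{oj}w_{ol}$ in the class of an index $o$. Dividing this class according to the sign of $w_{oj}$ gives (iii).
\end{proof}

\section{Generalized SOR method}
The matrix in Theorem~\ref{threshold}(ii) depends on $\omega$, and that theorem says nothing about rates in a given order. In this section we settle both points by coupling many copies of a fixed matrix. The same construction gives a converse of Theorem~\ref{HJ} for arbitrary splittings, with which we begin.

\begin{definition}
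Let $A_0$ be real symmetric and $M_0$ real, both of order $p$. A \emph{coupling} of $N$ copies of $A_0$ is a real symmetric block matrix $A$ whose $N$ diagonal blocks equal $A_0$. The \emph{induced method} is \eqref{iter}, where $M$ has diagonal blocks $M_0$, agrees with $A$ below them, and vanishes above them.
\end{definition}

This is block Gauss-Seidel with $M_0$ as an inexact block solver. Given real matrices $G_1,\dots,G_d$ of order $p$ and $N>2d$, the \emph{circulant coupling} has off-diagonal block $(j,l)$ equal to $G_k$ if $j-l\equiv k$, to $G_k^T$ if $j-l\equiv-k\pmod N$, and to zero otherwise. Put
\[
G(w)=\sum_{k=1}^dG_kw^{-k},\qquad G^\sharp(w)=\sum_{k=1}^dG_k^Tw^{k},\qquad A(w)=A_0+G(w)+G^\sharp(w).
\]
For $|w|=1$ we have $G^\sharp(w)=G(w)^*$. The circulant coupling is unitarily similar to the direct sum of the matrices $A(w)$ with $w^N=1$, and for such $w$ it maps $(w^jv)_{j=1}^N$ to $(w^jA(w)v)_{j=1}^N$.

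The following lemma expresses the familiar fact that a cyclic sweep over a circulant matrix is a recurrence with constant coefficients.

\begin{lemma}\label{cyclic}
Let $w\ne0$ and $\lambda=w^N$, and suppose that
\begin{equation}\label{char}
\big[(\lambda-1)(M_0+G(w))+A(w)\big]v=0 .
\end{equation}
Then $x=(w^jv)_{j=1}^N$ satisfies $[(\lambda-1)M+A]x=0$ for the circulant coupling.
\end{lemma}
\begin{proof}
The matrix $(\lambda-1)M+A$ has diagonal blocks $(\lambda-1)M_0+A_0$. It agrees with $\lambda A$ below them and with $A$ above them. In block row $j$, the matrix $G_k$ stands in column $j-k$ or $j-k+N$. As $w^N=\lambda$, it contributes $\lambda w^{j-k}G_kv$ in either case. Likewise $G_k^T$ stands in column $j+k$ or $j+k-N$, and contributes $w^{j+k}G_k^Tv$ in either case. So row $j$ of the product is $w^j$ times the left side of \eqref{char}.
\end{proof}

Next we show that a weak coupling can add any skew-Hermitian matrix to $M_0$ in \eqref{char}. The mechanism is the one behind the unboundedness of triangular truncation: the partial sums of $\sum k^{-1}\sin k\theta$ are uniformly bounded \cite{Zyg}, while $\sum k^{-1}$ diverges.

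\begin{lemma}\label{skew}
Let $X$ be skew-Hermitian and $d\ge2$. There are real $G_1,\dots,G_d$ such that, with an absolute constant $C$,
\[
G(i)=X,\qquad \|G_k\|\le\frac{C\|X\|}{k\ln d},\qquad \max_{|w|=1}\|G(w)+G(w)^*\|\le\frac{C\|X\|}{\ln d}.
\]
\end{lemma}
\begin{proof}
Let $c_k=k^{-1}/\sum_l l^{-1}$, where $l$ runs over the integers in $[1,d]$ with the parity of $k$. Then $\sum c_k=2$, $\sum(-1)^kc_k=0$ and $c_k=O(1/(k\ln d))$. Put $G_k=\frac12c_k(i^kX+(-i)^k\overline X)$, which is real. The first two assertions follow. With $\phi(\theta)=\sum c_k\sin k\theta$,
\[
G(e^{i\theta})+G(e^{i\theta})^*=iX\phi(\tfrac\pi2-\theta)+i\overline X\phi(-\tfrac\pi2-\theta).
\]
The partial sums of $\sum k^{-1}\sin k\theta$ over all $k$, and hence over even $k$ and over odd $k$, are uniformly bounded. So $\phi=O(1/\ln d)$ uniformly.
\end{proof}

\begin{theorem}\label{converse}
Let $A_0$ be SPD, let $M_0$ be real and nonsingular, and put $Q_0=M_0+M_0^T-A_0$. The following statements are equivalent:
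\begin{itemize}
\item[(i)] $Q_0\succ0$.
\item[(ii)] The induced method converges for every SPD coupling of any number of copies of $A_0$.
\item[(iii)] There is $\varepsilon>0$ such that, for every $N$, the induced method converges for every SPD coupling with $\|A-I_N\otimes A_0\|<\varepsilon$.
\end{itemize}
If $Q_0$ has a negative eigenvalue, then for every $\varepsilon>0$ some coupling as in \textup{(iii)} has $\rho(H)>1$.
\end{theorem}
\begin{proof}
Since $M+M^T-A=I_N\otimes Q_0$, (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) is false. Let $v$ be a real unit eigenvector for the least eigenvalue of $Q_0$, so that $z_0=v^TM_0v/v^TA_0v\le\frac12$. Put $z=\frac12$ if $z_0=\frac12$, and $z=z_0+i$ otherwise. For $r=(M_0-zA_0)v$ we have $\re v^*r=0$. Hence
\[
X=vr^*-rv^*-(r^*v)vv^*
\]
is skew-Hermitian and $Xv=-r$. With $\lambda_0=1-1/z$ this gives
\begin{equation}\label{limit}
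[(\lambda_0-1)(M_0+X)+A_0]v=0 .
\end{equation}
Apply Lemma~\ref{skew} with $d$ so large that $C\|X\|/\ln d<\min(\varepsilon,\lambda_{\min}(A_0))$. For every $N>2d$ the circulant coupling is SPD and within $\varepsilon$ of $I_N\otimes A_0$. Also $G(i)=X$ and $A(i)=A_0$.

If $z_0=\frac12$, then $\lambda_0=-1$. Take $N\equiv2\pmod4$ and $w=i$. By Lemma~\ref{cyclic}, $-1$ is an eigenvalue of $H$, and the method fails.

If $z_0<\frac12$, then $\lambda_0=e^{\xi_0}$ with $\re\xi_0>0$. Take $N\equiv0\pmod 4$ and $w=ie^{\xi/N}$, so that $w^N=e^\xi$. As $N\to\infty$, the determinant of the matrix in \eqref{char} converges locally uniformly in $\xi$ to $\det[(e^\xi-1)(M_0+X)+A_0]$. This entire function vanishes at $\xi_0$ by \eqref{limit}, but not at $0$. By Hurwitz's theorem, for large $N$ the determinant has a zero with $\re\xi>0$. Lemma~\ref{cyclic} then gives $\rho(H)\ge|e^\xi|>1$.
\end{proof}

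We now turn to GSOR. The proofs are unchanged if the band is weighted, and weights will allow us to restore unconditional convergence.

\begin{definition}
Let $t$ be a real even sequence with $t_0=1$ and $t_k=0$ for $|k|>m$. Put $T=M_t(A)$, and let $-E$ and $-F$ be the strictly lower and upper parts of $A-T$. The \emph{weighted GSOR method} is \eqref{iter} with $M=\omega^{-1}T-E$, and its iteration matrix is denoted by $H_\omega(A)$. We put
\[
L=\|t\|_*=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum t_ke^{ik\theta}\Big|\,d\theta,\qquad \kappa_*=\frac{L+1}{L-1}\in(1,\infty].
\]
\end{definition}

GSOR is the case $t_k=1$ for $|k|\le m$, where $L=L_m$. The weighted method is an $s$-method with $h=(2/\omega-1)t$, so for $0<\omega<2$ this $\kappa_*$ agrees with that of Theorem~\ref{threshold}. We have
\begin{equation}\label{MuK}
M=uT+K+\tfrac12A,\qquad u=\frac1\omega-\frac12,\qquad K=\tfrac12(F-E).
\end{equation}
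Here $K$ is skew-symmetric, and $0<\omega<2$ means $u>0$. For $\kappa>1$ put
\[
\alpha=\frac{(\kappa+1)-(\kappa-1)L}2,\qquad \beta=\frac{(\kappa+1)+(\kappa-1)L}2,\qquad Y_n=\frac{\kappa-1}{2\pi}\ln n .
\]
By Lemma~\ref{transfer}, $\sigma(A)\subset[1,\kappa]$ implies $\sigma(T)\subset[\alpha,\beta]$. Both endpoints are approached by real symmetric Toeplitz matrices $A$, since $\pair tf$ depends only on the even part of $f$.

The next lemma is the main construction. It produces a single matrix that serves for all $\omega$.

\begin{lemma}\label{main}
Fix $t$, $\kappa>1$ and a real symmetric matrix $B$ with $\sigma(B)\subset[1,\kappa]$. For all large $n$ there is a real symmetric matrix $A_n$ of order $n$ with the following properties.
\begin{itemize}
\item[(i)] $\sigma(A_n)\subset[1-o(1),\kappa+o(1)]$. Every diagonal entry of $A_n$ is a diagonal entry of $B$, and $A_n$ has a direct summand of order one.
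\item[(ii)] Let $T$ and $K$ be formed from $A_n$. For every eigenvalue $\tau$ of $M_t(B)$ and every $u>0$, the matrix $A_n^{-1}(uT+K)$ has an eigenvalue $\zeta$ with
\[
\re\zeta=u(\tau+o(1)),\qquad \im\zeta=Y_n+O(1),
\]
where the error terms are uniform in $u$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p$ be the order of $B$, and let $T_0$, $K_0$ be the matrices $T$, $K$ formed from $B$. Let $N$ be the largest multiple of $4$ with $N(p+m)<n$. Choose $N$ blocks of $p$ consecutive indices, separated by gaps of $m$ indices. On the blocks, $A_n$ will be a circulant coupling of copies of $B$. On the other indices it is $b_{11}I$, with no coupling to the blocks. Indices in different blocks differ by more than $m$. So on the blocks $T=I_N\otimes T_0$, and weighted GSOR is the method induced by $M_0=uT_0+K_0+\frac12B$.

\emph{Step 1: the coupling.} Put $d=\lfloor N/\ln N\rfloor$. We construct real $G_1,\dots,G_d$, independent of $u$, such that
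\begin{equation}\label{target}
G(i)=\tfrac12(I-B)+i(Y_nI+T_0)-K_0,\qquad \|G_k\|=O(1/k),
\end{equation}
and $\sigma(A(w))\subset[1-o(1),\kappa+o(1)]$ uniformly for $|w|=1$.

Let $\delta=1/\ln N$ and $\eta=(\ln N)^2/N$. Define
\[
\chi_\delta(\theta)=\max\{0,\,1-\delta^{-1}\operatorname{dist}(\theta,\tfrac\pi2+\pi\mathbb Z)\},
\]
and define $\chi_\eta$ likewise. Let $\psi=\chi_\delta-\chi_\eta$ where $\cos\theta<0$, and $\psi=0$ elsewhere. Put
\[
\Phi(\theta)=(1-\chi_\delta(\theta))B+\big(\chi_\delta(\theta)+(\kappa-1)\psi(\theta)\big)I .
\]
Since $0\le\psi\le\chi_\delta\le1$, we have $\sigma(\Phi(\theta))\subset[1,\kappa]$. Also $\Phi(\frac\pi2)=I$.

The function $\Phi$ is even, continuous and piecewise linear. Its total variation is $O(1)$, and that of its derivative is $O(1/\eta)$. So its Fourier coefficients $\Phi_k=\Phi_{-k}$ are real symmetric, and
\[
\Phi_0=B+O(\delta),\qquad \|\Phi_k\|=O(1/k),\qquad \sum_{k>d}\|\Phi_k\|=O\Big(\frac1{\eta d}\Big)=o(1).
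\]
Therefore $B+2\sum_{k=1}^d\Phi_k\cos k\theta=\Phi(\theta)+o(1)$ uniformly.

The conjugate function formula \cite{Zyg} gives
\begin{align*}
2\sum_{k\ge1}\Phi_k\sin\frac{k\pi}2
&=\frac1{2\pi}\int_0^\pi\big[\Phi(\tfrac\pi2-y)-\Phi(\tfrac\pi2+y)\big]\cot\frac y2\,dy\\
&=-\frac{\kappa-1}{2\pi}\Big(\int_0^\pi\psi(\tfrac\pi2+y)\cot\frac y2\,dy\Big)I .
\end{align*}
Here $\psi(\frac\pi2+y)$ is at most $y/\eta$ on $(0,\eta)$, equals $1-y/\delta$ on $(\eta,\delta)$, and vanishes on $(\delta,\pi-\delta)$. So the last integral is $2\ln(\delta/\eta)+O(1)=2\ln n+O(\ln\ln n)$.

Thus $\sum_{k=1}^d\Phi_ki^{-k}$ has real part $\frac12(I-B)+o(1)$ and imaginary part $Y_nI+O(\ln\ln n)$, both symmetric. The value required in \eqref{target} exceeds it by $R+X$, where $R$ is real symmetric with $\|R\|=o(1)$, and $X$ is skew-Hermitian with $\|X\|=O(\ln\ln n)$. Start from $G_k=\Phi_k$, add $R$ to $G_4$, and add the coefficients that Lemma~\ref{skew} gives for $X$. Then \eqref{target} holds. The corrections change $A(e^{i\theta})$ by $o(1)+O(\ln\ln n/\ln n)$, so $A(e^{i\theta})=\Phi(\theta)+o(1)$. This proves (i).

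\emph{Step 2: the eigenvalue.} Put $K(w)=K_0+\frac12(G(w)-G^\sharp(w))$. By \eqref{target},
\[
A(i)=I,\qquad K(i)=i(Y_nI+T_0).
\]
For $|\zeta|>1$ define the analytic functions
\[
\xi=-2\operatorname{artanh}\frac1{2\zeta},\qquad w=ie^{\xi/N},\qquad \lambda=w^N=e^\xi=1-\frac1{\zeta+\frac12}.
\]
Note that $|\xi|\le2/|\zeta|$. Since $M_0+G(w)=uT_0+K(w)+\frac12A(w)$, equation \eqref{char} is equivalent to
\[
P(\zeta)v=0,\qquad P(\zeta)=uT_0+K(w)-\zeta A(w).
\]
We have $|w^{\pm k}-i^{\pm k}|=O(k/(N|\zeta|))$ for $k\le d$. By \eqref{target}, $A(w)-A(i)$ and $K(w)-K(i)$ are therefore $O(d/(N|\zeta|))$. Hence
\[
P(\zeta)=P_0(\zeta)+\Delta(\zeta),\qquad P_0(\zeta)=(u+i)T_0+(iY_n-\zeta)I,\qquad \|\Delta(\zeta)\|\le\varepsilon_n,
\]
where $0<\varepsilon_n=O(d/N)$ depends on neither $u$ nor $\zeta$.

Consider the disc of radius $2\varepsilon_n$ about $(u+i)\tau+iY_n$. For large $n$ it lies in $|\zeta|>Y_n/2>1$, and distinct eigenvalues of $T_0$ differ by more than $4\varepsilon_n$. Since $|u+i|\ge1$, on the boundary of the disc all eigenvalues of the normal matrix $P_0(\zeta)$ have modulus at least $2\varepsilon_n$. So $P_0+a\Delta$ is nonsingular there for $0\le a\le1$. As $\det P_0$ vanishes at the centre, the argument principle shows that $\det P$ has a zero $\zeta$ in the disc. In particular $\im\zeta=Y_n+O(1)$.

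Let $P(\zeta)v=0$ with $\|v\|=1$. Then $\|(u+i)(T_0-\tau I)v\|\le3\varepsilon_n$, so $v^*T_0v=\tau+o(1)$. By Lemma~\ref{cyclic} and \eqref{MuK}, the vector $x=N^{-1/2}(w^jv)_{j=1}^N$, extended by zero, satisfies
\[
(uT+K)x=\zeta A_nx .
\]
Since $|\xi|=O(1/Y_n)$, the vector $x$ is within $o(1)$ of $N^{-1/2}(i^jv)_{j=1}^N$, which is a unit eigenvector of $A_n$ for the eigenvalue $1$. Thus $x^*A_nx=1+o(1)$ and $x^*Tx=\tau+o(1)$, uniformly in $u$. Finally $\re x^*Kx=0$, so $\re\zeta=u\,x^*Tx/x^*A_nx=u(\tau+o(1))$.
\end{proof}

The first consequence is that no choice of the relaxation factor can extend the threshold.

\begin{theorem}\label{allomega}
Let $\kappa>\kappa_*$. For every large $n$ there is an SPD matrix of order $n$, with unit diagonal and condition number at most $\kappa$, for which weighted GSOR fails for every $\omega>0$.
\end{theorem}
\begin{proof}
Choose $\kappa'\in(\kappa_*,\kappa)$. The number $\alpha$ formed from $\kappa'$ is negative. So there is a real symmetric Toeplitz matrix $B$ with $\sigma(B)\subset[1,\kappa']$ such that $M_t(B)$ has an eigenvalue $\tau<0$. Apply Lemma~\ref{main} with $\kappa'$. For large $n$, the matrix $A_n$ is SPD with constant diagonal and $\cond(A_n)\le\kappa$.

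For every $\omega\in(0,2)$, the eigenvalue $z=\zeta+\frac12$ of $A_n^{-1}M$ has $\re z<\frac12$. For $\omega\ge2$, the summand of order one gives the eigenvalue $z=1/\omega\le\frac12$. It remains to divide $A_n$ by its diagonal entry.
\end{proof}

The second consequence is the exact worst-case rate below the threshold. Let $\mathcal S_n(\kappa)$ be the set of SPD matrices of order $n$ with condition number at most $\kappa$.

\begin{theorem}\label{rate}
Fix $t$ and $1<\kappa<\kappa_*$, and put
\[
\varphi_n(\omega)=\min_{\tau\in\{\alpha,\beta\}}\frac{2u\tau}{u^2\tau^2+Y_n^2},\qquad u=\frac1\omega-\frac12 .
\]
The following hold as $n\to\infty$, uniformly for $0<\omega<2$.
\begin{itemize}
\item[(i)] $1-\rho(H_\omega(A))^2\ge(1-o(1))\varphi_n(\omega)$, uniformly for $A\in\mathcal S_n(\kappa)$.
\item[(ii)] There are $A_n\in\mathcal S_n(\kappa)$, independent of $\omega$, with $1-\rho(H_\omega(A_n))^2\le(1+o(1))\varphi_n(\omega)$.
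\end{itemize}
Consequently $\sup_A\inf_\omega\rho(H_\omega(A))$ and $\inf_\omega\sup_A\rho(H_\omega(A))$, taken over $A\in\mathcal S_n(\kappa)$ and $0<\omega<2$, are both of the form
\begin{equation}\label{minimax}
1-(1+o(1))\frac{\pi\sqrt{(\kappa+1)^2-(\kappa-1)^2L^2}}{(\kappa^2-1)\ln n}.
\end{equation}
\end{theorem}
\begin{proof}
(i) Scale $A$ so that $\sigma(A)\subset[1,\kappa]$. We have $K=M_\gamma(A-\frac{\kappa+1}2I)$, where $\gamma_k=\frac12\operatorname{sgn}(k)(1-t_k)$ for $|k|\le n$ and $\gamma_k=0$ otherwise. From
\[
\sum_{k=1}^n\sin k\theta=\tfrac12(1-\cos n\theta)\cot\tfrac\theta2+\tfrac12\sin n\theta
\]
we get
\[
\|\gamma\|_*\le\frac1\pi\int_0^\pi\frac{1-\cos n\theta}\theta\,d\theta+O(1)=\frac{\ln n}\pi+O(1).
\]
By Lemma~\ref{transfer}(i), $|x^*Kx|\le Y_n+O(1)$ for every unit vector $x$.

Let $x$ be a unit eigenvector of $H_\omega(A)$ for $\lambda$. Write $a=x^*Ax\in[1,\kappa]$, $\tau=x^*Tx\in[\alpha,\beta]$ and $iy=x^*Kx$, and note that $\alpha>0$. By \eqref{zl} and \eqref{MuK},
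\begin{equation}\label{energy}
1-|\lambda|^2=\frac{2u\tau a}{(u\tau+\frac a2)^2+y^2}
\ge\frac{2u\tau}{\big(\sqrt{u^2\tau^2+Y_n^2}+O(1)\big)^2}
=(1-o(1))\frac{2u\tau}{u^2\tau^2+Y_n^2}.
\end{equation}
The reciprocal of the last fraction is convex in $\tau>0$, so the fraction is smallest at $\alpha$ or $\beta$.

(ii) Let $\varepsilon>0$ be small. Choose $\kappa'<\kappa$ close to $\kappa$, with $\kappa'-1>(1-\varepsilon)(\kappa-1)$. Taking a direct sum of two Toeplitz matrices, choose $B$ with $\sigma(B)\subset[1,\kappa']$ such that $M_t(B)$ has eigenvalues $\tau_1$, $\tau_2$ within factors $1\pm\varepsilon$ of $\alpha$, $\beta$. Apply Lemma~\ref{main} with $\kappa'$, and put $Y_n'=\frac{\kappa'-1}{2\pi}\ln n$. For large $n$ we have $A_n\in\mathcal S_n(\kappa)$, and for $j=1,2$,
\[
1-\rho(H_\omega(A_n))^2\le\frac{2\re\zeta}{|\zeta+\frac12|^2}\le(1+o(1))\frac{2u\tau_j}{u^2\tau_j^2+Y_n'^2},
\]
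where $\zeta$ is the eigenvalue belonging to $\tau_j$. The smaller of the two bounds is at most $(1+O(\varepsilon)+o(1))\varphi_n(\omega)$, uniformly in $u$. Letting $\varepsilon$ tend to zero slowly enough with $n$ proves (ii).

Finally, $2u\tau/(u^2\tau^2+Y_n^2)$ increases for $u<Y_n/\tau$ and decreases afterwards. The two functions with $\tau=\alpha$ and $\tau=\beta$ agree at $u=Y_n/\sqrt{\alpha\beta}$, which lies between their maxima. Hence
\[
\max_\omega\varphi_n(\omega)=\frac{2\sqrt{\alpha\beta}}{(\alpha+\beta)Y_n}.
\]
Since $1-\rho\sim\frac12(1-\rho^2)$ as $\rho\to1$, (i) and (ii) give \eqref{minimax}.
\end{proof}

For GSOR, \eqref{minimax} is \eqref{introrate}. We next specialize to classical SOR with unit diagonal, the normalization in which the estimate of \cite{Osw} is stated in \cite{OZ}.

\begin{corollary}\label{classical}
Let $m=0$, fix $\kappa>1$, and let $A$ run over the matrices in $\mathcal S_n(\kappa)$ with unit diagonal. As $n\to\infty$,
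\[
\sup_A\inf_{0<\omega<2}\rho(H_\omega(A))=1-\frac{\pi+o(1)}{(\kappa-1)\ln n},
\]
and for each fixed $\omega\in(0,2)$,
\[
\sup_A\rho(H_\omega(A))=1-\frac{2-\omega}{\omega}\cdot\frac{2\pi^2+o(1)}{(\kappa-1)^2\ln^2n}.
\]
\end{corollary}
\begin{proof}
After scaling the spectrum into $[1,\kappa]$ we have $T=\tau I$ with $1\le\tau\le\kappa$. By \eqref{energy}, $1-\rho^2\ge(1-o(1))/Y_n$ for $u=Y_n/\tau$, and $1-\rho^2\ge(1-o(1))2u/Y_n^2$ for fixed $u$.

Conversely, use the matrix $B=[1]$ in the proof of Theorem~\ref{rate}(ii). The resulting $A_n$ have unit diagonal, and $1-\rho^2\le(1+o(1))2u/(u^2+Y_n^2)$ uniformly in $u$. The last fraction is at most $\min\{1/Y_n,\,2u/Y_n^2\}$.
\end{proof}

The last corollary identifies the weights for which the Ostrowski--Reich guarantee holds. That Fej\'er weights preserve positive definiteness is well known; see for instance \cite{Bha}.

\begin{corollary}\label{fejer}
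Let $0<\omega<2$. Weighted GSOR converges for all SPD matrices of all orders if and only if $\sum t_ke^{ik\theta}\ge0$ for all $\theta$. This holds for the Fej\'er weights $t_k=1-|k|/(m+1)$, $|k|\le m$.
\end{corollary}
\begin{proof}
By Theorem~\ref{threshold} the condition is $L=1$. The function $\sum t_ke^{ik\theta}$ has mean $1$, so $L=1$ exactly when it is nonnegative. The Fej\'er kernel is nonnegative.
\end{proof}

\section{Numerical illustration}
In this section we evaluate the constants and give an example. Table~\ref{tab} is obtained from the formulas above and the values of the Lebesgue constants, such as $L_1=\frac13+\frac{2\sqrt3}\pi$. Its last column is the constant $c$ for which \eqref{introrate} reads $1-(c+o(1))/\ln n$ when $\kappa=2$.

\begin{table}[htbp]
\centering
\caption{Convergence thresholds and worst-case rate constants}\label{tab}
\medskip
\begin{tabular}{||c|c|c|c|c||}
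\hline
$m$ & $L_m$ & $\kappa_*$ for GJ & $\kappa_*$ for GGS and GSOR & $c$\\ \hline
0 & 1 & 2 & $\infty$ & 2.96\\ \hline
1 & 1.436 & 1.70 & 5.59 & 2.76\\ \hline
2 & 1.642 & 1.61 & 4.11 & 2.63\\ \hline
3 & 1.778 & 1.56 & 3.57 & 2.53\\ \hline
10 & 2.223 & 1.45 & 2.63 & 2.11\\ \hline
\end{tabular}
\end{table}

The following example shows how fragile convergence can be without the Householder--John condition.

\begin{example}
Apply GGS with $m=1$ to the SPD matrix $A_0$ below:
\[
A_0=\begin{bmatrix}25&20&16\\20&25&20\\16&20&25\end{bmatrix},\qquad
M_0=\begin{bmatrix}25&20&0\\20&25&20\\16&20&25\end{bmatrix}.
\]
The iteration matrix is $H=-16M_0^{-1}e_1e_3^T$. The $(3,1)$ entry of $M_0^{-1}$ is zero, because $20\cdot20-25\cdot16=0$. Hence $H^2=0$, and GGS finds the solution in two steps.

However, $M_0+M_0^T-A_0=T_1$ has the eigenvalue $25-20\sqrt2<0$. By Theorem~\ref{converse} there are arbitrarily weak couplings of copies of $A_0$ with $\rho(H)>1$. If we insert an uncoupled unknown between consecutive copies, the divergent method is GGS itself, applied to the large matrix.
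\end{example}

\section{Conclusion}
We have shown that the Householder--John condition, although not necessary for a single system, becomes necessary in three settings: for bounded real weights on the diagonals over a class of given condition number, for sparsity patterns over all SPD matrices, and for arbitrary splittings under weak coupling of arbitrarily many copies.

For $m\ge1$, the resulting thresholds on the condition number are $1+1/L_m$ for GJ and $(L_m+1)/(L_m-1)$ for GGS and GSOR. Both tend to $1$ as the band widens. Above the GSOR threshold there are matrices for which every relaxation factor fails. Below it, for fixed $m$ and $\kappa$, the worst-case rate is given by \eqref{introrate}. These are worst-case statements, and they are consistent with the gains observed in \cite{SC} for model problems. For general SPD matrices, Fej\'er weights on the band restore convergence for all $0<\omega<2$.

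\end{document}
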